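# Quantum entry games of asymmetric information: exact threshold and maximal rent for uniform costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a Cournot market with linear price in which each of $n$ firms produces zero or one unit. Costs are private, independent and uniform on an interval of length $\Delta$, and demand is such that the classical entry cutoff is interior. The firms may share any quantum state and make any local measurement, but they cannot communicate. For $\Delta>1$, classical correlation supports only the ordinary Bayes-Nash equilibrium. We find the exact threshold $\Lambda_n$ for quantum states. If $\Delta<\Lambda_n$, some state supports an equilibrium that is more profitable for every firm. If $\Delta>\Lambda_n$, no state supports any new equilibrium. The threshold exceeds $1$ precisely when $n\ge4$, and grows like $\frac12\ln n$. For $\Delta>1$ we also determine, to leading order in the market size, the largest total profit that survives as $n\to\infty$ at fixed demand. It is positive in large markets, whereas the classical total profit vanishes like $1/n$.

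## I. Introduction

Quantum game theory asks whether quantum resources can change the outcome of a conflict of interests. Markets are a natural test, because firms act on private information and may not confer. Li, Du and Massar [1] quantized the Cournot duopoly with a two-mode squeezed state, and their scheme was extended to $n$ firms in Ref. [2]. Du, Li and Ju [3] gave one firm a private cost. They found that entanglement can raise profits only while the informational asymmetry stays below a threshold.

That threshold belongs to one entangling operator and one family of strategies, and its authors noted that other choices are possible. The scheme also applies a joint gate after the firms have moved. It is therefore open to the two usual objections to quantized games: an equilibrium may depend on restricting the strategies [4], and a classical referee may reproduce it [5].

Both objections can be met by letting the players share a state in advance and act on arbitrary local measurements. Quantum equilibria of this kind can outperform all classical correlated equilibria [6–11], even by an unbounded factor [9]. To our knowledge, however, the existing examples are games designed around a Bell test, or teams with a common objective [12,13].

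In this paper we ask the question of Ref. [3] for all states and all local strategies, in a standard market: Cournot competition with linear price, indivisible unit plants and independent uniform costs. The spread $\Delta$ of the costs measures the informational asymmetry. Theorem 1 shows that its critical value for $n$ firms is

$$
\Lambda_n=\max_{\tau\ge0}\ \frac{2(n-1)\,\tau\coth\tau}{n-2+\sqrt{n^2+4(n-1)\sinh^2\tau}} .\tag{1}
$$

Theorem 2 concerns unlimited entry into a large market with $\Delta>1$. Classical profits are then competed away, while the largest quantum profit per unit of market size is

$$
r(\Delta)=\min_{\Delta\le y<2\Delta}\ \frac{\Delta\,y}{(2\Delta-y)(e^y-1)}>0.\tag{2}
$$

The closest technical precedents are the two-body Bell inequalities of Tura et al. [14] and Wagner et al. [15], which spin-squeezed states violate. Chen, Hu and Tura [16] optimized such violations for many parties. Those works optimize a single functional, whereas here every type of every firm must be playing a best response. We control the best responses with the operator layer cake theorem of Cheng and Liu [17], and combine it with a new sharp monogamy inequality.

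## II. Classical Cournot oligopoly of asymmetric information

Each of $n\ge2$ firms chooses $q_j\in\{0,1\}$. The price is $a-Q$, where $Q=\sum_jq_j$. The cost of firm $j$ is $c_0+c_j$, where the $c_j$ are independent and uniform on $[0,\Delta]$. Only firm $j$ knows its *type* $c_j$. With $k=a-1-c_0$ and $Q_{-j}=Q-q_j$, its profit is

$$
q_j\,(k-Q_{-j}-c_j).
$$

Only the market size $k$ matters, so $a$ and $c_0$ can be raised together to keep the price positive. We assume throughout that $0<k<n-1+\Delta$, and put

$$
\alpha=\frac{k}{n-1+\Delta}\in(0,1).
$$

Since $k-(n-1)\alpha=\alpha\Delta$, it is a Bayes-Nash equilibrium for each firm to produce exactly when $c_j<\alpha\Delta$. We call this the *cutoff equilibrium*, and identify equilibria whose outputs agree almost surely. In it each firm has expected profit $\Delta\alpha^2/2$.

Now let the firms share a resource that is independent of their costs. It may consist of correlated private signals, or of a quantum state as in Sec. III. In equilibrium every type of every firm uses its share optimally. Let $p_j(s)$ be the probability that firm $j$ produces when $c_j=\Delta s$. Let $u_j$ be its expected profit, and let $U_j\ge0$ be the profit of its type $\Delta$. Define

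$$
B=-\sum_{i\ne j}\mathbb E\,(q_i-\alpha)(q_j-\alpha),
$$

where the sum is over ordered pairs, and

$$
d_j=\alpha^2+2\int_0^1(s-\alpha)p_j(s)\,ds
=2\int_0^1|s-\alpha|\,\bigl|p_j(s)-\mathbf 1_{s<\alpha}\bigr|\,ds .
$$

Thus $d_j\ge0$, with equality only for the cutoff strategy.

**Lemma 1.** *In every equilibrium,*

$$
u_j=U_j+\Delta\int_0^1s\,p_j(s)\,ds,\qquad
B\ge\sum_j\bigl[(1-\alpha)U_j+\Delta d_j\bigr].\tag{3}
$$

*Proof.* We use the envelope argument [18]. Any type can imitate any other, so the profit of type $c$ is convex in $c$, with subgradient $-p_j(c/\Delta)$. Type $\Delta s$ therefore earns $U_j+\Delta\int_s^1p_j$, and averaging gives $u_j$. Adding the expected cost gives

$$
\mathbb E\,q_j(k-Q_{-j})=U_j+2\Delta\int_0^1 sp_j .
$$

Type $0$ could always produce, so $\mathbb E(k-Q_{-j})\le U_j+\Delta\int_0^1 p_j$. Hence

$$
\mathbb E\,(q_j-\alpha)(k-Q_{-j}-\alpha\Delta)\ge(1-\alpha)U_j+\Delta d_j .
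$$

Substitute $k-Q_{-j}-\alpha\Delta=-\sum_{i\ne j}(q_i-\alpha)$ and sum over $j$. ∎

**Proposition 1.** *Let $\Delta>1$. An equilibrium whose statistics admit a local hidden-variable model is the cutoff equilibrium. In particular, there is no other classical correlated equilibrium.*

*Proof.* Fix the hidden variable. The firms then act independently, with production probabilities $\tilde p_j(s)\in[0,1]$ of mean $\tilde m_j$. For a given mean, $\int s\tilde p_j$ is smallest for the indicator of $[0,\tilde m_j]$. Thus $\tilde m_j^2\le2\int s\tilde p_j$, and

$$
-\sum_{i\ne j}(\tilde m_i-\alpha)(\tilde m_j-\alpha)\le\sum_j(\tilde m_j-\alpha)^2
\le\sum_j\Bigl[\alpha^2+2\int_0^1(s-\alpha)\tilde p_j\Bigr].
$$

Averaging over the hidden variable gives the Bell inequality

$$
B\le\sum_jd_j.\tag{4}
$$

By (3), $B\ge\Delta\sum_jd_j$, so every $d_j$ vanishes. ∎

For $\alpha=1/2$, (4) is the many-setting limit of the inequality of Ref. [15]. Lemma 1 says that, when $\Delta>1$, the incentives force any new equilibrium to violate it by a factor of at least $\Delta$.

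Indivisibility is needed, as the usual argument for concave games shows [19]. Suppose instead that $q_j\in[0,1]$, with profit $q_j(k+1-c_j-Q)$. Let $q^*$ be a Bayes-Nash equilibrium and $q$ an equilibrium with any shared resource. Firm $j$ could move its output slightly toward $q_j^*$, so

$$
\mathbb E\,(q_j-q_j^*)(k+1-c_j-Q-q_j)\ge0 .
$$

Because $(q_j,c_j)$ is independent of the other costs, optimality of $q_j^*$ gives the reverse inequality with $Q^*+q_j^*$ in place of $Q+q_j$. Subtracting and summing yields $\mathbb E(Q-Q^*)^2+\sum_j\mathbb E(q_j-q_j^*)^2\le0$. With divisible output and no joint gate, entanglement therefore changes nothing in this linear market.

## III. Quantum Cournot oligopoly of asymmetric information

### A. The game and its best responses

The firms share a state $\rho$ on a tensor product of $n$ separable Hilbert spaces. We write $\langle\cdot\rangle$ for expectations in $\rho$ and $\rho_j$ for its marginals. We compress each space to the support of $\rho_j$, which changes no statistics.

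A strategy is a measurable family of operators $0\le A_j(c)\le1$. Type $c$ measures $\{A_j(c),1-A_j(c)\}$ and produces on the first outcome. This includes all local operations, ancillas and randomizations. Put

$$
\bar A_j=\frac1\Delta\int_0^\Delta A_j(c)\,dc,\qquad
R_j=\operatorname{tr}_{-j}\Bigl[\rho\Bigl(k-\sum_{i\ne j}\bar A_i\Bigr)\Bigr].
$$

We call $R_j$ the *revenue operator*. Type $c$ earns $\operatorname{tr}A_j(c)(R_j-c\rho_j)$. In equilibrium this equals its maximum $\operatorname{tr}(R_j-c\rho_j)_+$, which is attained by the projector $\{R_j>c\rho_j\}$ onto the positive part. With $X_j=\bar A_j-\alpha$ we have

$$
R_j-\alpha\Delta\rho_j=-\operatorname{tr}_{-j}\Bigl[\rho\sum_{i\ne j}X_i\Bigr],\qquad
B=-\sum_{i\ne j}\langle X_iX_j\rangle.\tag{5}
$$

For a positive definite $\sigma$ with eigenvalues $w_\mu$, define in its eigenbasis

$$
(J_\sigma X)_{\mu\nu}=\frac{w_\mu-w_\nu}{\ln w_\mu-\ln w_\nu}\,X_{\mu\nu},\qquad
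\|X\|_\sigma^2=\operatorname{tr}(X\,J_\sigma X).
$$

The fraction is read as $w_\mu$ when $w_\mu=w_\nu$. This is the Bogoliubov-Kubo-Mori norm on Hermitian operators. If $\bar w=(w_\mu+w_\nu)/2$ and $\tau=\frac12|\ln(w_\mu/w_\nu)|$, the fraction equals $\bar w\tanh\tau/\tau$. In particular $\|X\|_\sigma^2\le\operatorname{tr}\sigma X^2$.

We use the operator layer cake theorem (Ref. [17], Theorem B.1; also Ref. [20], Theorem 4). It states that, in finite dimension, for $\sigma>0$ and Hermitian $R$,

$$
\int_0^\infty\bigl(\{R>c\sigma\}-\{-R>c\sigma\}\bigr)dc
=\frac{d}{d\epsilon}\ln(\sigma+\epsilon R)\Big|_{\epsilon=0}=J_\sigma^{-1}R.\tag{6}
$$

A firm with marginal $\sigma$ and Hermitian trace-class revenue operator $R$ has optimal expected profit

$$
G(R)=\frac1\Delta\int_0^\Delta\operatorname{tr}(R-c\sigma)_+\,dc .
$$

The function $G$ is convex, and the average $\bar A$ of any best response is a subgradient of $G$ at $R$.

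**Lemma 2.** *(i) In finite dimension, if $0\le R\le\Delta\sigma$, then the best response $\{R>c\sigma\}$ has average $\bar A=J_\sigma^{-1}R/\Delta$, and $G(R)=\frac\Delta2\|\bar A\|_\sigma^2$.*

*(ii) In any dimension, if $\bar A$ and $\bar A'$ are averages of best responses to $R$ and $R'$, then*

$$
\operatorname{tr}(\bar A-\bar A')(R-R')\ge\Delta\,\|\bar A-\bar A'\|_\sigma^2 .
$$

*Proof.* In finite dimension let

$$
F(R)=\int_0^\infty\bigl[\operatorname{tr}(R-c\sigma)_++\operatorname{tr}(-R-c\sigma)_+\bigr]dc .
$$

By (6), this convex function has subgradient $J_\sigma^{-1}R$ at every $R$. Since $F(0)=0$, it equals $\frac12\operatorname{tr}(R\,J_\sigma^{-1}R)$. The difference $F-\Delta G$ is an integral of convex functions, so it is convex. It vanishes when $0\le R\le\Delta\sigma$. Together with (6), this proves (i).

For (ii), let $P$ project onto the first $d$ eigenvectors of $\sigma$. Let $H=PHP$ be Hermitian, and put $\beta=\operatorname{tr}(H\,J_\sigma^{-1}H)/(2\Delta)$. The function $t\mapsto\beta t^2-G(R+tH)$ is convex. In finite dimension this follows from the convexity of $F-\Delta G$. In general, compress $R$ and $\sigma$ to more and more eigenvectors of $\sigma$, and use the continuity of $\operatorname{tr}(\cdot)_+$ in trace norm.

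Since $t\mapsto G(R+tH)$ is also convex, it is differentiable, with derivative $\operatorname{tr}\bar AH$ at $0$. We finish as in the Baillon-Haddad theorem [21]. The two convexities give

$$
G(R')+\operatorname{tr}\bar A'(R-H-R')\le G(R-H)\le G(R)-\operatorname{tr}\bar AH+\beta .
$$

Add the same inequality with primed and unprimed quantities exchanged and $H$ replaced by $-H$. With $X=\bar A-\bar A'$, the result is

$$
\operatorname{tr}X(R-R')\ge2\operatorname{tr}XH-2\beta .
$$

For $H=\Delta J_\sigma(PXP)$ the right side is $\Delta\|PXP\|_\sigma^2$. Let $d$ increase to the full dimension. ∎

### B. How strongly the firms can be anticorrelated

Let $\eta_n(\tau)$ be the positive root of

$$
\eta^2\cosh^2\tau+(n-2)\eta=n-1.\tag{7}
$$

It decreases from $1$ to $0$ as $\tau$ runs from $0$ to $\infty$. Definition (1) reads $\Lambda_n=\max_{\tau\ge0}\eta_n(\tau)\,\tau\coth\tau$, where $\tau\coth\tau=1$ at $\tau=0$. In particular $\Lambda_n\ge1$.

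**Lemma 3.** *For every $n$-party state and all bounded local Hermitian operators $X_j$,*

$$
-\sum_{i\ne j}\langle X_iX_j\rangle\le\Lambda_n\sum_j\|X_j\|_{\rho_j}^2.\tag{8}
$$

*The constant cannot be lowered, even for finite-dimensional permutation-invariant states and identical $X_j$.*

*Proof. Truncation.* Let $P_j$ project onto the first $d$ eigenvectors of $\rho_j$, and replace $X_j$ by $P_jX_jP_j$. As $d\to\infty$, both sides of (8) converge to their original values, because $\sum_{\mu\nu}w_\nu|(X_j)_{\mu\nu}|^2=\langle X_j^2\rangle<\infty$. A local channel can then collapse the complement of $P_j$ to one level without changing either side. So it suffices to prove (8) in finite dimension. The same truncation applies to unbounded $X_j$ with finite second moments.

*Upper bound.* Fix the state. Let $(X_j)$ maximize the quotient

$$
\lambda=\frac{-\sum_{i\ne j}\langle X_iX_j\rangle}{\sum_j\|X_j\|_{\rho_j}^2},\tag{9}
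$$

which we may assume positive. Put $Y_j=\sum_{i\ne j}X_i$ and $T_j=\operatorname{tr}_{-j}(\rho Y_j)$. Stationarity gives

$$
T_j=-\lambda J_{\rho_j}X_j.\tag{10}
$$

For the local operator $Z=T_j\rho_j^{-1}$, the inequality $\langle(Y_j-Z)^\dagger(Y_j-Z)\rangle\ge0$ says that $\operatorname{tr}(T_j^2\rho_j^{-1})\le\langle Y_j^2\rangle$. Moreover,

$$
\sum_jY_j^2=(n-1)\sum_jX_j^2+(n-2)\sum_jX_jY_j .
$$

Therefore

$$
\sum_j\Bigl[\operatorname{tr}(T_j^2\rho_j^{-1})+(n-2)\operatorname{tr}(T_jX_j)-(n-1)\operatorname{tr}(\rho_jX_j^2)\Bigr]\le0 .
$$

Expand in the eigenbasis of each $\rho_j$, with $\bar w$ and $\tau$ attached to each triple $(j,\mu,\nu)$ as in Sec. III A. By (10), $(T_j)_{\mu\nu}=-\eta\bar w(X_j)_{\mu\nu}$, where $\eta=\lambda\tanh\tau/\tau$. Also $\frac12(w_\mu^{-1}+w_\nu^{-1})=\cosh^2\tau/\bar w$. We obtain

$$
\sum_{j,\mu,\nu}\bar w\,|(X_j)_{\mu\nu}|^2\bigl[\eta^2\cosh^2\tau+(n-2)\eta-(n-1)\bigr]\le0 .
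$$

Some bracket is nonpositive. For that term $\eta\le\eta_n(\tau)$, so $\lambda\le\Lambda_n$.

*Sharpness.* Take the $n$-mode version of the squeezed vacuum of Refs. [1,3],

$$
|\psi_\gamma\rangle=\exp\Bigl\{-\gamma\sum_{i<j}(\hat a_i^\dagger\hat a_j^\dagger-\hat a_i\hat a_j)\Bigr\}|\mathrm{vac}\rangle,\qquad\gamma>0,\tag{11}
$$

and let $X_j$ be the position $\hat x_j$. The position variance is $v_0=\frac12e^{-2(n-1)\gamma}$ in the symmetric mode, and $v_1=\frac12e^{2\gamma}$ in the $n-1$ modes orthogonal to it. The momentum variances are $1/(4v_0)$ and $1/(4v_1)$, and positions and momenta are uncorrelated. Put

$$
v=\langle\hat x_j^2\rangle=\frac{v_0+(n-1)v_1}{n},\qquad\eta=1-\frac{v_0}{v}.
$$

The numerator of (9) is $nv\eta$, and $\eta$ takes every value in $(0,1)$ as $\gamma$ varies.

After a rescaling of position, each marginal is a thermal state. Its successive eigenvalues have ratio $e^{-2\tau}$, where

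$$
\coth^2\tau=4\langle\hat x_j^2\rangle\langle\hat p_j^2\rangle
=\frac1n\Bigl[\frac1{1-\eta}+\frac{(n-1)^2}{n-1+\eta}\Bigr]
=\frac{n-1-(n-2)\eta}{n-1-(n-2)\eta-\eta^2}.
$$

This is equivalent to (7). Position connects only neighboring levels, so $\|\hat x_j\|_{\rho_j}^2=v\tanh\tau/\tau$. Hence (9) equals $\eta_n(\tau)\,\tau\coth\tau$, and every $\tau>0$ occurs. Truncating all modes in the same way completes the proof. ∎

For a symmetric spin-squeezed state of qubits and a transverse spin component, the condition that (9) exceed $1$ is the violation of the witness in Eq. (18) of Ref. [15]. Lemma 3 gives the supremum of (9) for each $n$, over all dimensions.

### C. The threshold of informational asymmetry

**Theorem 1.** *Let $n\ge2$ and $0<k<n-1+\Delta$.*

*(a) If $\Delta>\Lambda_n$, then for every shared state the cutoff equilibrium is the only equilibrium.*

*(b) If $\Delta<\Lambda_n$, then some finite-dimensional state supports a symmetric equilibrium in which every type earns at least its cutoff profit and every firm earns strictly more than $\Delta\alpha^2/2$. If also $\Delta>1$, this equilibrium violates the Bell inequality (4), and every firm earns more than in any classical correlated equilibrium.*

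*Proof.* (a) Apply Lemma 2(ii) to $R_j$ and $R_j'=\alpha\Delta\rho_j$, whose best response has average $\alpha$. Summing over $j$ and using (5) and (8) gives

$$
\Delta\sum_j\|X_j\|_{\rho_j}^2\le B\le\Lambda_n\sum_j\|X_j\|_{\rho_j}^2 .
$$

So all $X_j$ vanish and $R_j=\alpha\Delta\rho_j$. Every type $c\ne\alpha\Delta$ then has the cutoff action as its only best response.

(b) By Lemma 3 there is a finite-dimensional permutation-invariant state $\omega$, with marginal $\sigma>0$, for which the maximum $\lambda$ of (9) over identical operators exceeds $\Delta$. A maximizer $X\ne0$ satisfies

$$
(n-1)\operatorname{tr}_2(\omega_{12}X_2)=-\lambda J_\sigma X .
$$

Taking the trace gives $(n-1+\lambda)\operatorname{tr}\sigma X=0$, so $\operatorname{tr}\sigma X=0$. Let the firms share

$$
\rho=\frac\Delta\lambda\,\omega+\Bigl(1-\frac\Delta\lambda\Bigr)\sigma^{\otimes n}.
$$

Its marginal is $\sigma$, and $(n-1)\operatorname{tr}_2(\rho_{12}X_2)=-\Delta J_\sigma X$.

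Put $R=\Delta(\alpha\sigma+\epsilon J_\sigma X)$, with $\epsilon>0$ so small that $0\le R\le\Delta\sigma$. Let every firm use $A(c)=\{R>c\sigma\}$. Lemma 2(i) gives $\bar A=\alpha+\epsilon X$. By (5), the resulting revenue operator of each firm is exactly $R$, so this is an equilibrium.

Type $c$ earns $\operatorname{tr}(R-c\sigma)_+\ge(\operatorname{tr}R-c)_+=(\alpha\Delta-c)_+$. Each firm earns

$$
G(R)=\frac\Delta2\bigl(\alpha^2+\epsilon^2\|X\|_\sigma^2\bigr).
$$

The last assertion follows from Proposition 1. ∎

We now examine how the threshold depends on the number of firms. By (7), $\Delta<\Lambda_n$ holds exactly when some $\tau>0$ satisfies

$$
\Delta^2\,\frac{\sinh^2\tau}{\tau^2}+(n-2)\,\Delta\,\frac{\tanh\tau}{\tau}<n-1.\tag{12}
$$

Take $\Delta=1$. For $n=2$, (12) is impossible. For $n=3$ its left side is at least $2[\sinh^3\tau/(\tau^3\cosh\tau)]^{1/2}\ge2$. The last step is Lazarević's inequality, which holds because $\sinh\tau\cosh^{-1/3}\tau$ has derivative $\frac23\cosh^{2/3}\tau+\frac13\cosh^{-4/3}\tau\ge1$. For $n\ge4$ the left side is $n-1-(n-3)\tau^2/3+O(\tau^4)$, so (12) holds for small $\tau$. Thus

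$$
\Lambda_2=\Lambda_3=1,\qquad\Lambda_n>1\quad(n\ge4).
$$

Four firms are needed for an advantage anywhere in the range $\Delta>1$. Numerically, $\Lambda_4\approx1.026$, $\Lambda_{10}\approx1.23$ and $\Lambda_{100}\approx1.97$.

For $\Delta>1$, (12) requires $x=\tau-\Delta\tanh\tau>0$. This forces $\tau>\Delta-1$, so $\tau=\Delta+x+o(1)$ as $\Delta\to\infty$, uniformly in $x$. Condition (12) becomes

$$
n-2>(1+o(1))\,\frac{\Delta e^{2\Delta}}4\,\frac{e^{2x}}{x(1+x/\Delta)} .
$$

The infimum of the last fraction over $x>0$ tends to $2e$. The least number of firms that can benefit is therefore asymptotic to $\frac12\Delta e^{2\Delta+1}$. Equivalently,

$$
\Lambda_n=\frac12\ln\frac{4n}{e\ln n}+o(1).
$$

The two opposing effects of entanglement seen in Ref. [3] have a counterpart here. In the family (11), more squeezing increases the anticorrelation $\eta$. It also makes each marginal more mixed, which decreases $\tau\coth\tau$. Their product starts at $0$ and tends to the classical value $1$ as $\gamma\to\infty$. For $n\ge4$ it peaks at a finite $\gamma$.

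### D. The limit of unlimited entry

The gain constructed in Theorem 1 may be small. To see how large it can become, we fix the demand and let the number of firms grow. For $\Delta>1$, Proposition 1 shows that the total profit under any classical correlation is

$$
n\Delta\alpha^2/2\le\Delta k^2/(2n).
$$

Let $\Pi(n,k)$ be the supremum of the total profit over all shared states and all their equilibria. Recall $r(\Delta)$ from (2).

**Theorem 2.** *Fix $\Delta>1$.*

*(a) For every $k>0$, $\ \limsup_{n\to\infty}\Pi(n,k)\le(k+1)\,r(\Delta)$.*

*(b) For every $\epsilon>0$ there is $K$ such that $\Pi(n,k)\ge(r(\Delta)-\epsilon)k$ whenever $k\ge K$ and $n\ge Kk$. In the equilibrium achieving this bound, at most $Kk$ firms hold one qutrit each, and the other firms choose to stay out. The state and the strategies do not depend on $n$.*

Thus, in a sufficiently large fixed market, the ratio of the best quantum profit to the classical profit is of exact order $n$.

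We first locate the minimum in (2). Put $\varphi(y)=y-1+e^{-y}$. The logarithmic derivative of the function in (2) has the sign of $y^2-2\Delta\varphi(y)$. The ratio $\varphi(y)/y^2=\int_0^1(1-s)e^{-ys}ds$ decreases from $\frac12$ to $0$. So the sign changes once, from negative to positive, at a point $y_0$, and $y_0<2\Delta$ because $\varphi(y)<y$. The minimizer is $y_*=\max(\Delta,y_0)$. The right side of the identity

$$
(2\Delta-y)(y^2-\Delta\varphi)-\Delta y(1-e^{-y})=(\Delta-y)(y^2-2\Delta\varphi)
$$

vanishes at $y_*$. Hence

$$
r(\Delta)=\frac{y_*^2-\Delta\varphi(y_*)}{4\sinh^2(y_*/2)}.\tag{13}
$$

When $\Delta\le2(1-e^{-\Delta})$, that is, for $\Delta$ up to about $1.59$, we have $y_*=\Delta$ and $r(\Delta)=\Delta/(e^\Delta-1)$.

*Proof of Theorem 2(a).* Consider any equilibrium, and put $U=\sum_jU_j$ and $M=\sum_j\int_0^1 sp_j$. By (3), the total profit is $U+\Delta M\ge0$. It is also at most $\mathbb E\,Q(k+1-Q)$, so $\mathbb EQ\le k+1$.

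By (5), $B\le\sum_j\langle X_j^2\rangle=\sum_j\langle\bar A_j^2\rangle-2\alpha\mathbb EQ+n\alpha^2$. Comparing with (3) gives

$$
(1-\alpha)U+2\Delta M\le\sum_j\langle\bar A_j^2\rangle+(\Delta-1)(2\alpha\mathbb EQ-n\alpha^2).
$$

The last term is at most $(\Delta-1)(k+1)^2/n$.

The Hilbert-Schmidt norm of $A_j(\Delta s)\rho_j^{1/2}$ is at most $\sqrt{p_j(s)}$. Let $y=y_*$ and $s_0=1/(e^y-1)$, so that $\int_0^1ds/(s+s_0)=y$. The triangle and Cauchy-Schwarz inequalities give

$$
\langle\bar A_j^2\rangle\le\Bigl(\int_0^1\sqrt{p_j}\Bigr)^2\le y\int_0^1(s+s_0)\,p_j(s)\,ds .
$$

Consequently

$$
(1-\alpha)U+(2\Delta-y)M\le\frac{y(k+1)}{e^y-1}+\frac{(\Delta-1)(k+1)^2}{n}.
$$

Since $0<2\Delta-y\le\Delta$, the left side is at least $(1-\alpha)(2\Delta-y)(U+\Delta M)/\Delta$. Let $n\to\infty$, so that $\alpha\to0$. ∎

For part (b) we first show that one inequality on the data of a single firm suffices to build an exact equilibrium of many firms.

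**Lemma 4.** *Let $\sigma>0$ be a finite-dimensional state, $R$ a Hermitian matrix, and $A(c)$ a best response to them. Put*

$$
m=\operatorname{tr}\sigma\bar A,\qquad X=\bar A-m,\qquad V=\operatorname{tr}\sigma X^2 .
$$

*Suppose that $V>0$ and $\operatorname{tr}RX<V$. Then, for all large $N$, the market with $N$ firms and $k=\operatorname{tr}R+(N-1)m$ has an equilibrium in which every firm has marginal $\sigma$, revenue operator $R$ and strategy $A$. The required size of $N$ is uniform on compact sets of triples $(\sigma,R,\bar A)$ satisfying the hypotheses.*

*Proof.* For a permutation-invariant state $\rho$, write $T(\rho)=(N-1)\operatorname{tr}_2(\rho_{12}X_2)$. We need such a state with marginal $\sigma$ and $T(\rho)=D$, where $D=(\operatorname{tr}R)\sigma-R$. Note that $\operatorname{tr}D=0$ and $\operatorname{tr}DX>-V$.

We begin by squeezing the collective observable $S=\sum_jX_j$. Project $\sigma^{\otimes N}$ onto the spectral subspace $|S|\le N^{1/4}$, and call the normalized state $\omega$. In an eigenbasis of $X$, with eigenvalues $x_\mu$, its marginal is

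$$
(\omega_1)_{\mu\nu}=\sigma_{\mu\nu}\,
\frac{\Pr\bigl(|x_\mu+S_{N-1}|\le N^{1/4},\ |x_\nu+S_{N-1}|\le N^{1/4}\bigr)}{\Pr\bigl(|S_N|\le N^{1/4}\bigr)} .
$$

Here $S_l$ is a sum of $l$ independent outcomes of measuring $X$ in $\sigma$. They are bounded, with mean $0$ and variance $V$. By the Berry-Esseen theorem, both probabilities equal $\sqrt{2/(\pi V)}\,N^{-1/4}+O(N^{-1/2})$. Hence $\omega_1\to\sigma$. Symmetry and the bound on $|S|$ also give

$$
|\operatorname{tr}\omega_1X|\le N^{-3/4},\qquad
T(\omega)=\operatorname{tr}_{-1}[\omega(S-X_1)]=O(N^{1/4}),
$$

$$
\operatorname{tr}XT(\omega)=N^{-1}\operatorname{tr}\omega S^2-\operatorname{tr}\omega_1X^2\to-V .
$$

Next we correct the marginal and the revenue operator exactly. Fix $\delta\in(0,1)$ such that $\kappa=\operatorname{tr}DX+(1-\delta)V>0$. Define

$$
\sigma'=\frac{\sigma-(1-\delta)\omega_1}{\delta},\qquad m'=\operatorname{tr}\sigma'X,
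$$

$$
W=D-(1-\delta)T(\omega)-\delta(N-1)m'\sigma' .
$$

Then $\sigma'\to\sigma$, $m'=O(N^{-3/4})$, $W=O(N^{1/4})$ and $\operatorname{tr}WX\to\kappa$. Also $\operatorname{tr}W=-(N-1)\operatorname{tr}\sigma X=0$.

Let $t=[\delta(N-1)\operatorname{tr}WX]^{-1/2}$. Since $tW\to0$, the matrices $\sigma'\pm tW$ are states for large $N$. Set

$$
\rho=(1-\delta)\,\omega+\frac\delta2(\sigma'+tW)^{\otimes N}+\frac\delta2(\sigma'-tW)^{\otimes N}.
$$

Its marginal is $\sigma$, and

$$
T(\rho)=(1-\delta)T(\omega)+\delta(N-1)\bigl(m'\sigma'+t^2W\operatorname{tr}WX\bigr)=D .
$$

All the estimates are uniform on compact sets as stated. ∎

*Proof of Theorem 2(b).* Take $y>y_*$, so that $y^2>2\Delta\varphi$ with $\varphi=\varphi(y)$. Choose $\xi$ with

$$
0<\xi<\frac{y^2-2\Delta\varphi}{\Delta^2}.\tag{14}
$$

Put $b=\Delta/(e^y-1)$ and $h=\xi-1/(b+\Delta)$. For small $\theta,z>0$, consider the qutrit data

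$$
\sigma=\begin{pmatrix}\theta&0&0\\0&0&0\\0&0&1-\theta\end{pmatrix},\qquad
R=\theta\begin{pmatrix}-b&z&0\\z&z^2h&0\\0&0&0\end{pmatrix}.
$$

For every $c\in[0,\Delta]$, the upper $2\times2$ block of $R-c\sigma$ has determinant $-\theta^2z^2[1+(b+c)h]<0$. Its positive eigenvalue is

$$
\theta z^2\Bigl[h+\frac1{b+c}+O(z^2)\Bigr].
$$

The corresponding unit eigenvector is $\bigl(z/(b+c)+O(z^3),\ 1+O(z^2),\ 0\bigr)$. The projector $A(c)$ onto it is a best response.

The averages over $[0,\Delta]$ of $1/(b+c)$, $1/(b+c)^2$ and $c/(b+c)^2$ are $y/\Delta$, $1/[b(b+\Delta)]$ and $\varphi/\Delta$, respectively. Also $\operatorname{tr}R\bar A$ is $G(R)$ plus the expected cost, and $m\operatorname{tr}R=O(\theta^2z^2)$. Hence, as $\theta,z\to0$,

$$
\frac{m}{\theta z^2}\to\frac1{b(b+\Delta)},\qquad
\frac{V}{\theta z^2}\to\frac{y^2}{\Delta^2},
$$

$$
\frac{G(R)}{\theta z^2}\to\xi+\frac\varphi\Delta,\qquad
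\frac{\operatorname{tr}RX}{\theta z^2}\to\xi+\frac{2\varphi}\Delta .
$$

By (14), $\operatorname{tr}RX<V$ for small $\theta$ and $z$. As $\xi$ approaches its upper bound, the limit of $G(R)/m$ approaches

$$
\frac{b(b+\Delta)(y^2-\Delta\varphi)}{\Delta^2}=\frac{y^2-\Delta\varphi}{4\sinh^2(y/2)} .
$$

By (13) this tends to $r(\Delta)$ as $y\downarrow y_*$. We can therefore fix the parameters so that

$$
V>0,\qquad\operatorname{tr}RX<V,\qquad\operatorname{tr}R<0,\qquad G(R)/m>r(\Delta)-\epsilon.\tag{15}
$$

Now move a small fraction of the weight $\theta$ in $\sigma$ from the first level to the second, and recompute $A(c)$. The determinants stay negative, so all quantities vary continuously. Thus (15) persists, and now $\sigma>0$.

Changing $\theta$ leaves $A(c)$ unchanged and multiplies $m$, $G(R)$ and $\operatorname{tr}R$ by a common factor. Conditions (15) hold on a closed interval around the chosen $\theta$. Given a large $k$, take the least $N$ with $\operatorname{tr}R+(N-1)m\ge k$. Multiplying $\theta$ by a factor in $[k/(k+1),1]$ makes this an equality. Then $N=O(k)$, and Lemma 4 supplies an equilibrium of $N$ firms.

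Its expected output is $Nm=k+m-\operatorname{tr}R>k$. Its total profit is therefore $NG(R)\ge(r(\Delta)-\epsilon)k$. A further firm, holding no share of the state, would expect $k-Nm-c<0$ from producing. Any number of such firms can be added, and all of them stay out. ∎

The last step explains why entry does not remove the rent. An outsider expects a price below its cost. The entangled firms still make a profit, because each of them tends to produce when the others produce less.

## IV. Conclusion

We have determined when entanglement matters in a linear Cournot market with unit plants and independent uniform private costs, allowing every shared state and every local strategy. Above the cost spread $\Lambda_n$ it has no effect on equilibrium. For $1<\Delta<\Lambda_n$ it can make every firm better off than any classical correlated equilibrium, and the threshold is approached with truncated and diluted squeezed states. For every $\Delta>1$ it can also protect a positive rent against unlimited entry into a large market, at the optimal rate $r(\Delta)$.

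These results concern which equilibria exist. The cutoff equilibrium remains available for every state, and we have not studied how firms would select among equilibria. Theorem 1 also leaves the boundary case $\Delta=\Lambda_n$ undecided.
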